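# When Are Taxes and Subsidies Substitutes in Regulating a Monopolist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator facing a monopolist with private marginal cost may be allowed to tax, to subsidize, to do both, or only to restrict prices. We ask whether each fiscal power is worth more or less when the other is available. Revenue is strictly concave, mechanisms are deterministic, and profit has a lower welfare weight than consumer surplus. For a cost distribution $F$ with log-concave density $f$ and no fixed cost, the two powers are substitutes for every demand curve if and only if $F/f$ is convex. When $f(0)>0$, this means exactly that $f$ is nonincreasing. If $f$ is nonincreasing and log-concave and demand is log-concave, they remain substitutes with a fixed cost. This covers the setting in which Wei and Zou (2025) derive a progressive price cap. With two cost types, the powers can be almost perfect complements: subsidies alone add nothing to a price cap, and taxes alone deliver an arbitrarily small share of the joint gain.

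**Keywords:** monopoly regulation, one-sided transfers, delegation, complementarity

**JEL Classification Codes:** D82, L43, L51

## 1 Introduction

The power to take money from a regulated firm and the power to give it money need not be granted together. A regulator who can restrict prices may therefore operate under four regimes. Baron and Myerson (1982) study the regime with both powers, and Amador and Bagwell (2022) the regime with neither. Wei and Zou (2025) study taxes without subsidies. The fourth regime has subsidies without taxes.

Wei and Zou describe two forces that link the instruments. Either instrument can push prices down, which makes them substitutes. Their distortions can be balanced against each other, which makes them complements. Their discussion does not determine which force is stronger. Yet this is what a legislature needs to know when it decides which powers to grant: does a ban on subsidies make the power to tax more valuable, or less?

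This paper compares optimal welfare across the four regimes, for deterministic mechanisms, strictly concave revenue, and a regulator who favors consumers. We call the instruments *substitutes* if the gain from both is at most the sum of the gains from each alone, and *complements* otherwise. Gains are measured from the best regulation without transfers. The difficulty is that the two regimes without taxes are nonconvex problems whose solutions need not be price caps. Our argument does not require solving either of them.

Our first result is that, without a fixed cost, the instruments are substitutes for every demand curve if $F/f$ and $1/f$ are convex (Proposition 1). A fixed cost is allowed if, in addition, $f$ is nonincreasing and demand is log-concave. Substitution therefore dominates under the assumptions that Wei and Zou use for the progressive price cap. The reason is that a subsidy ban moves more firm types onto the consumer prices that an unconstrained regulator would tax.

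Our second result is a converse. If $F/f$ is nondecreasing but not convex, the instruments are complements for some concave demand curve (Proposition 2). For log-concave densities and no fixed cost, convexity of $F/f$ is thus the exact condition for substitution in every market (Corollary 1). Uniform and decreasing truncated exponential densities satisfy it. A truncated normal density with an interior mode does not.

Under substitution, the better single instrument delivers at least half of the joint gain. No such bound holds in general. With two cost types, its share can be arbitrarily close to zero (Proposition 3).

**Related Literature.** The closest paper is Wei and Zou (2025), whose model we use. They show that a nonincreasing log-concave density makes the taxed consumer price convex in cost, and use this to establish progressivity. The same convexity drives Proposition 1. Our proofs do not rely on their characterization of the optimum.

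Regulation without transfers is also studied by Alonso and Matouschek (2008) and Kolotilin and Zapechelnyuk (2025). Zou (2026) allows subsidies without taxes in a model where only capacity is contractible. Krishna and Morgan (2008) and Ambrus and Egorov (2017) add one-sided payments or penalties to delegation. These papers characterize optimal policies for given instruments. To our knowledge, the sign of the interaction between the two fiscal powers has not been determined before.

We borrow several tools. Exchanging two allocations for their maximum and minimum is a lattice argument in the manner of Topkis (1978). Our Lagrangian approach is related to Amador and Bagwell (2013). Writing a delegation constraint as a bound on indirect utility follows Kleiner, Moldovanu and Strack (2021) and Kleiner (2022). The resulting convex penalty is the analogue of the price function in Dworczak and Martini (2019).

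## 2 Environment

A firm produces $q\in[0,\bar q]$ at a privately known marginal cost $c\in[0,1]$, drawn from $F$. If it produces, it also pays a known fixed cost $k\ge0$. Inverse demand is $P$ and demand is $D=P^{-1}$. We call $(P,k)$ a *market*.

**Assumption 1.** (i) $P$ is twice continuously differentiable and strictly decreasing on $[0,\bar q]$, with $P(\bar q)=0$. Revenue $qP(q)$ is strictly concave and exceeds $k$ somewhere. (ii) The density $f$ is continuous on $[0,1]$ and positive on $(0,1)$, and $F/f$ is nondecreasing.

Part (i) is Wei and Zou's assumption on demand. The monotonicity in part (ii) holds whenever $f$ is log-concave (Bagnoli and Bergstrom, 2005). We drop part (ii) only in Proposition 3.

Write consumer value and revenue net of the fixed cost as
$$V(q)=\int_0^qP(x)\,dx-k\mathbf 1_{q>0},\qquad R(q)=qP(q)-k\mathbf 1_{q>0}.$$
A mechanism assigns to each report an output $q(c)$ and a transfer $t(c)$ from consumers to the firm. A positive transfer is a subsidy and a negative one is a tax. Profit is $\Pi(c)=R(q(c))-cq(c)+t(c)$. Mechanisms are deterministic, incentive compatible, and individually rational ($\Pi\ge0$).

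**Regulator's Objective.** Consumer surplus has weight one and profit has weight $\alpha\in[0,1)$. With $\beta=1-\alpha$, welfare is
$$\int_0^1\big[V(q(c))-cq(c)-\beta\,\Pi(c)\big]\,dF(c).$$
Each regime restricts the transfer of every type. The supremum of welfare is denoted as follows.

| | Taxes banned | Taxes allowed |
|---|---|---|
| Subsidies banned | $W_N$: $\ t=0$ | $W_T$: $\ t\le0$ |
| Subsidies capped at $s\ge 0$ | $W_N(s)$: $\ 0\le t\le s$ | $W_T(s)$: $\ t\le s$ |
| Subsidies unlimited | $W_S$: $\ t\ge0$ | $W_{TS}$: $\ t$ free |

The first row is the case $s=0$ of the second.

**Definition 1.** Taxes and subsidies are *substitutes* if
$$W_{TS}-W_S\le W_T-W_N,\tag{SUB}$$
and *complements* otherwise.

The two sides are the value of the power to tax, with and without subsidies. An equivalent form is $W_{TS}-W_T\le W_S-W_N$.

### 2.1 Preliminary analysis

An *allocation* is a nonincreasing function $q:[0,1]\to[0,\bar q]$. Define the virtual cost and virtual surplus by
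$$\psi(c)=c+\beta\frac{F(c)}{f(c)},\qquad J(q)=\int_0^1\big[V(q(c))-\psi(c)q(c)\big]f(c)\,dc.$$
With $|\cdot|$ denoting Lebesgue measure, let
$$m_q(y)=\big|\{c:q(c)>y\}\big|,\qquad r_q(y)=\int_0^ym_q(x)\,dx=\int_0^1\min\{q(c),y\}\,dc.$$
Types below $m_q(y)$ supply the $y$-th unit, and $r_q$ is the payment schedule that induces them to do so. Raising $q$ pointwise raises $r_q$ pointwise.

**Lemma 1.** *Incentive compatible and individually rational mechanisms correspond to pairs $(q,\pi)$, where $q$ is an allocation and $\pi=\Pi(1)\ge0$. Welfare is $J(q)-\beta\pi$, and*
$$t(c)=\pi+r_q(q(c))-R(q(c)).\tag{1}$$

The appendices contain the proofs. With free transfers, the optimum has $\pi=0$ and the Baron–Myerson allocation $q_{BM}(c)$, the smallest maximizer of $V(y)-\psi(c)y$. Write $r_{BM}$ for its payment schedule. This allocation takes values in $\{0\}\cup[y_1,\bar q]$, where $y_1<\bar q$ is the output at which consumer surplus equals $k$. The *untaxed outputs* are
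$$B=\{0\}\cup\{y\in[y_1,\bar q]:r_{BM}(y)\ge R(y)\}.$$
This set is closed and contains $\bar q$.

### 2.2 Discussion

If $\alpha=1$, a lump-sum subsidy is costless. Then $W_S=W_{TS}$ and (SUB) is trivial, which is why we assume $\alpha<1$.

In every regime the regulator may forbid prices, as in Amador and Bagwell (2022). To see why this matters, let $k=0$ and suppose that a regulator who cannot tax must also permit every price. The baseline is then the laissez-faire mechanism $(q_{LF},\pi_{LF})$.

The allocation $\min\{q_{LF},q_{BM}\}$ needs no subsidy, since $r_{q_{LF}}\le R$ on $[0,q_{LF}(0)]$. The allocation $\max\{q_{LF},q_{BM}\}$, with rent $\pi_{LF}$, needs neither taxes nor prohibitions, since $\pi_{LF}+r_{q_{LF}}\ge R$ everywhere. The exchange preserves the sum of virtual surpluses, so the instruments are always substitutes relative to laissez-faire.

The argument fails once prices can be forbidden. If $q_0$ is the allocation under a price cap, then $\max\{q_0,q_{BM}\}$ may serve types that the cap excludes, and serve them at prices that require a tax.

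## 3 The Value of Taxes and Subsidies

### 3.1 Taxes and subsidies as substitutes

**Proposition 1.** *Suppose $F/f$ and $1/f$ are convex on $(0,1)$. If $k>0$, suppose also that $f$ is nonincreasing and $D$ is log-concave. Then*
$$W_{TS}-W_S\le W_T(s)-W_N(s)\qquad\text{for every }s\ge0.$$
*In particular, taxes and subsidies are substitutes.*

Under these conditions, the power to tax is worth least when subsidies are unlimited.

A log-concave density has convex $1/f$. If it is also nonincreasing, then $(F/f)'=1+F\cdot(1/f)'$ is nondecreasing. Proposition 1 therefore covers every market in Wei and Zou's Proposition 2, without their requirement that the fixed cost be small.

When $k=0$, it also covers every Beta$(a,b)$ density with $a,b\ge1$. These densities are log-concave, and
$$\frac{F(c)}{f(c)}=c\int_0^1x^{a-1}\Big(x+\frac{1-x}{1-c}\Big)^{b-1}dx,$$
where the integrand is nondecreasing and log-convex in $c$.

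**Economic Interpretation.** With free transfers, type $c$ sells at the consumer price $\psi(c)$. Under a subsidy ban, the price on a taxed range becomes
$$\phi_\lambda(c)=\psi(c)+\frac{\lambda}{f(c)},\qquad\lambda\ge0.$$
The added term is Wei and Zou's allocative distortion. When these functions are convex, the ban raises the *density* of the consumer price at the prices that Baron and Myerson would tax. Losing access to those prices therefore hurts a regulator who cannot subsidize at least as much as one who can.

This repairs the exchange in Section 2.2. Start from any no-transfer allocation $q_0$. Let $E$ consist of its outputs together with the untaxed outputs $B$, and let $q_E$ be the best allocation with outputs in $E$. Convexity of $\psi$ implies that $\max\{q_0,q_E\}$ needs no tax. Restricting outputs to $E$ sacrifices some virtual surplus. A regulator with taxes alone recovers at least that much by moving from $\min\{q_0,q_E\}$ to her own optimum.

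**Linear Demand and Uniform Cost.** Let $P(q)=1-q$, $F(c)=c$, and $k=\alpha=0$. Then $W_{TS}=1/12$, and Wei and Zou's progressive price cap yields $128/1587$. Without transfers, welfare is expected consumer surplus, and since $m_q$ is nonincreasing,
$$\int_0^{q(0)}y\,m_q(y)\,dy\le\tfrac12q(0)\,r_q(q(0))\le\tfrac12q(0)^2\big(1-q(0)\big)\le\tfrac2{27}.$$
A price cap of $1/3$ attains this bound.

With subsidies alone, the regulator can relax the cap to $3/8$ and reward lower prices. She implements $q(c)=\max\{1-2c,5/8\}$ for $c\le3/8$, which yields $159/2048$. Subsidies are thus worth less than $0.0027$ when taxes are available and more than $0.0035$ when they are not.

### 3.2 Taxes and subsidies as complements

**Proposition 2.** *Let $F$ satisfy Assumption 1(ii), and suppose $F/f$ is not convex. For every $\alpha\in[0,1)$ there is a market with $k=0$ and concave demand in which taxes and subsidies are complements.*

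Concave demand is log-concave, so log-concavity of demand does not restore substitution.

**Economic Interpretation.** The market has a large group of consumers with similar values $v$, and a thin fringe with lower values. To first order, the only use of a subsidy is to serve the fringe consumers who cannot pay the lowest price that can be sustained without one.

Without taxes, the regulator essentially fixes one price, close to $p_N=\psi^{-1}(\mathbb E v)$. With taxes, she screens the firm consumer by consumer. The most efficient type must then be paid about $p_T=\mathbb E\,\psi^{-1}(v)$ per unit, and no lower price is possible without a subsidy. Where $\psi$ fails to be convex, values can be chosen so that $p_T>p_N$. Taxation then raises the lowest price in the market and leaves more consumers for a subsidy to reach.

The two propositions give an exact characterization for log-concave densities.

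**Corollary 1.** *Fix $\alpha\in[0,1)$ and a log-concave density $f$. The following are equivalent:*

*(i) taxes and subsidies are substitutes in every market with $k=0$;*

*(ii) they are substitutes in every market with $k=0$ and concave demand;*

*(iii) $F/f$ is convex.*

*If $f(0)>0$, these conditions hold if and only if $f$ is nonincreasing.*

The complementarity constructed for Proposition 2 is small. With a two-point cost distribution, it can account for almost the whole gain from transfers.

**Proposition 3.** *Let $P(q)=1-q^2$ and $k=\alpha=0$. Let the cost be $0$ or $(1-\eta)/2$ with equal probability, where $0<\eta\le1/5$. Then*
$$W_N=W_S=\tfrac13,\qquad W_T\le\tfrac13+5\eta^2,\qquad W_{TS}=\tfrac13+\tfrac13\eta^{3/2}.$$

Subsidies alone deliver none of the joint gain, and taxes alone deliver a share of at most $15\sqrt\eta$. The high-cost firm is worth admitting only if it sells a little at a high price and most of its revenue is taxed away. Admitting it creates a rent for the low-cost firm. Without a subsidy, that rent must come from a higher price, which destroys nearly all of the gain.

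## 4 Conclusion

For log-concave cost densities and no fixed cost, the curvature of $F/f$ decides whether taxes and subsidies are substitutes in every market. Under the assumptions behind the progressive price cap, a ban on subsidies weakly raises the value of the power to tax. For other distributions, evaluating the two powers one at a time can miss almost all of their joint value.

Our results do not decide the case in which $F/f$ is convex but $1/f$ is not. With a positive fixed cost, we prove substitution only under the additional conditions in Proposition 1. Whether the value of taxes falls monotonically between two finite subsidy caps also remains open.

## Appendix A. Proof of Lemma 1 and Notation

By the envelope argument of Baron and Myerson (1982), incentive compatibility holds if and only if $q$ is nonincreasing and $\Pi(c)=\pi+\int_c^1q$. Individual rationality is then $\pi\ge0$. Integration by parts gives $\int\Pi\,dF=\pi+\int_0^1qF\,dc$, and hence the welfare formula. Equation (1) follows from $cq(c)+\int_c^1q=r_q(q(c))$. ∎

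The remaining proofs compute welfare unit by unit. The function $\psi$ is continuous and strictly increasing on $(0,1)$. Also $\psi(0+)=0$, since $F/f$ is nondecreasing and $f/F$ is not integrable at zero. For $v\ge0$ and $m\le1$, define
$$L(v,m)=\int_0^{m^+}(v-\psi(c))f(c)\,dc,\qquad \xi_0(v)=\big|\{c\in(0,1):\psi(c)<v\}\big|,$$
$$\Phi(v)=\max_mL(v,m)=L(v,\xi_0(v)).$$
For any Lipschitz function $H$ with $H(0)=0$, Fubini's theorem gives
$$\int_0^1[H(q)-\psi q]f\,dc=\int_0^{\bar q}L\big(H'(y),m_q(y)\big)\,dy.\tag{2}$$

The concave envelope $U$ of $V$ is linear on $[0,y_1]$ and equals $V$ on $\{0\}\cup[y_1,\bar q]$. Its derivative is $u(y)=P(\max\{y,y_1\})$.

Let $E\subseteq[0,\bar q]$ be closed and contain $0$ and $\bar q$. Let $H_E$ be the least concave function on $[0,\bar q]$ that lies above $V$ on $E$. Then $H_E\le U$, with equality at both endpoints. So $H_E$ is Lipschitz, and its right derivative $w$ takes values in $[0,u(0)]$.

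Let $q_E(c)$ be the smallest maximizer of $H_E(y)-\psi(c)y$, extended by limits to $c=0,1$. Since $V$ is upper semicontinuous, this maximizer lies in $E$, and $H_E=V$ there. By (2),
$$m_{q_E}=\xi_0(w)\ \text{ a.e.},\qquad J(q_E)=\int_0^{\bar q}\Phi(w)\,dy.\tag{3}$$
Taking $E=[0,\bar q]$ gives $r_{BM}(y)=\int_0^y\xi_0(u)$ and $W_{TS}=\int_0^{\bar q}\Phi(u)$.

## Appendix B. Proof of Proposition 1

The hypotheses of Proposition 1 hold throughout this appendix. If $B\supseteq[y_1,\bar q]$, the Baron–Myerson mechanism uses no tax. Then $W_S=W_{TS}$ and the result is immediate. We therefore assume that
$$r_{BM}(y)<R(y)\quad\text{for some }y\in[y_1,\bar q].\tag{4}$$

For $\lambda\ge0$, the function $\phi_\lambda=\psi+\lambda/f$ is convex on $(0,1)$. For $v>\inf\phi_\lambda$, let
$$\xi_\lambda(v)=\sup\{c\in(0,1):\phi_\lambda(c)<v\}.$$
At $\lambda=0$ this agrees with the earlier definition.

**Lemma B.1.** *If $v<\inf\phi_\lambda$, then $L(v,m)-\lambda m$ has no local maximizer in $(0,1]$. If $v>\inf\phi_\lambda$, its only local maximizer in $(0,1]$ is $\xi_\lambda(v)$, and*
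$$\Phi(v)-\big[L(v,\xi_\lambda(v))-\lambda\xi_\lambda(v)\big]=\int_0^\lambda\xi_\theta(v)\,d\theta.\tag{5}$$
*Both $\xi_\lambda$ and the right side of (5) are concave on $(\inf\phi_\lambda,\infty)$.*

**Proof.** The derivative in $m$ is $(v-\phi_\lambda(m))f(m)$. In the first case it is negative throughout $(0,1)$. In the second, by convexity, it is positive on an interval with right endpoint $\xi_\lambda(v)$ and negative outside the closure of that interval. This proves the claims about maximizers.

Let $n(c)=(v-\psi(c))f(c)$. For $\theta\in[0,\lambda]$, the set $\{n>\theta\}=\{\phi_\theta<v\}$ is an interval with right endpoint $\xi_\theta(v)$. It contains the nonempty interval $\{n>\lambda\}$. Hence $0<n\le\lambda$ on $(\xi_\lambda(v),\xi_0(v))$, and integrating over level sets gives
$$\int_{\xi_\lambda(v)}^{\xi_0(v)}n(c)\,dc=\int_0^\lambda\big[\xi_\theta(v)-\xi_\lambda(v)\big]\,d\theta.$$
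This is (5). Each $\xi_\theta$ is concave because $\{(c,v):\phi_\theta(c)<v\}$ is a convex set. ∎

**A Relaxed Problem.** Let $\rho$ be the concave envelope of $R$. If $k=0$, then $\rho=R$. If $k>0$, then $\rho$ is linear up to the maximizer $y_0$ of $R(y)/y$ and equals $R$ afterwards. The first-order condition is $-y_0^2P'(y_0)=k$. Log-concavity of $D$ makes $-yP'(y)$ nondecreasing, so consumer surplus at $y_0$ satisfies
$$\int_0^{y_0}-yP'(y)\,dy\le-y_0^2P'(y_0)=k.$$
Thus $y_0\le y_1$. In both cases $\rho$ is continuously differentiable and equals $R$ on $\{0\}\cup[y_1,\bar q]$.

Put $c_-=\rho'(\bar q)<0$ and $c_+=\rho'(0)>0$. Consider the following problem over nonincreasing $m:[0,\bar q]\to[c_-,1]$:
$$\widetilde W(s)=\max_m\int_0^{\bar q}L(u,m)\,dy\quad\text{subject to}\quad\int_0^ym\le\rho(y)+s\ \text{ for all }y.\tag{6}$$
The constant $c_-$ is feasible. By Helly's selection theorem and dominated convergence, the maximum is attained and $\widetilde W(s)\to\widetilde W(0)$ as $s\downarrow0$.

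Take a solution, replace it by its minimum with $\xi_0(u)$, and then lower all its nonpositive values to $c_-$. Both steps preserve monotonicity and feasibility, and neither lowers the objective. Call the result $m^*$, and let
$$r^*(y)=\int_0^ym^*,\qquad\hat y=|\{m^*>0\}|.$$
By construction, $r^*\le r_{BM}$.

**Lemma B.2.** *$W_T(s)\ge\widetilde W(s)$ for every $s\ge0$.*

**Proof.** Suppose $k=0$, and let $q(c)=|\{y:m^*(y)>c\}|$. This allocation takes values in $[0,\hat y]$, where $r_q=r^*\le R+s$. By (1), the mechanism $(q,0)$ has $t\le s$. By (2), its welfare is $\widetilde W(s)$.

Suppose $k>0$. Replace $(m^*)^+$ on $[0,y_1)$ by its average there, and let $q$ be the corresponding allocation. On this interval $u=u(0)$. The function $L(u(0),\cdot)$ is concave on $[0,\xi_0(u(0))]$, because its derivative $(u(0)-\psi)f$ is a product of nonnegative nonincreasing functions. Averaging therefore does not lower the objective. Since $q$ takes values in $\{0\}\cup[y_1,\bar q]$, where $U=V$, we get $J(q)\ge\widetilde W(s)$.

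It remains to check that $(q,0)$ has $t\le s$. If $\hat y\ge y_1$, the positive values of $q$ lie in $[y_1,\hat y]$, where $r_q=r^*\le R+s$. If $\hat y<y_1$, the only possible positive value is $y_1$, and
$$r_q(y_1)=r^*(\hat y)\le\min\{\rho(\hat y)+s,\ r_{BM}(y_1)\}.$$
Suppose $r_q(y_1)>\rho(y_1)+s$. Then $\rho(\hat y)>\rho(y_1)$, so $\rho$ decreases on $[y_1,\bar q]$. Also $r_{BM}(y_1)>\rho(y_1)$, and $r_{BM}$ is nondecreasing. Together these contradict (4). ∎

**The Shadow Cost of the Cap.** Fix $s>0$. For real $c$, define
$$\Pi_m(c)=\int_0^{\bar q}(m(y)-c)^+dy=\max_y\Big\{\int_0^ym-cy\Big\},\qquad\Pi_{LF}(c)=\max_y\{\rho(y)-cy\}.$$
The constraint in (6) is equivalent to
$$\Pi_m(c)\le\Pi_{LF}(c)+s\quad\text{for all }c\in[c_-,c_+].\tag{7}$$
One direction is immediate. For the other, evaluate (7) at $c=\rho'(y)$.

Now use $q(c)=|\{y:m(y)>c\}|$, for $c\ge c_-$, as the choice variable. It ranges over a convex set. The objective $\int_0^1[U(q)-\psi q]f$ is concave, and $\Pi_m(c)=\int_c^\infty q$ is linear. The choice $q=0$ satisfies (7) with slack at least $s$.

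The Lagrange multiplier theorem (Luenberger, 1969, §8.3, Theorem 1) says that a concave program with a convex constraint and a strictly feasible point has a nonnegative multiplier. Every solution maximizes the Lagrangian and satisfies complementary slackness. Applied in $C[c_-,c_+]$, it gives a finite measure $\mu\ge0$ supported on the points where (7) binds for $m^*$. Define
$$K(m)=\int(m-c)^+d\mu(c),\qquad\kappa=\int(\Pi_{LF}+s)\,d\mu,$$
$$\Phi_K(v)=\max_{m\in[c_-,1]}\{L(v,m)-K(m)\}.$$
The Lagrangian is $\int[L(u,m)-K(m)]\,dy+\kappa$.

Since $L$ has increasing differences, the largest pointwise maximizer is nonincreasing in $y$ and is therefore admissible. Hence $m^*(y)$ attains $\Phi_K(u(y))$ for almost every $y$. Moreover,
$$\widetilde W(s)=\int_0^{\bar q}\Phi_K(u)\,dy+\kappa,\qquad\int_0^{\bar q}K(m)\,dy\le\kappa\ \text{ for every feasible }m.\tag{8}$$

**Lemma B.3.** *Let $s>0$, and let $(a,b)$ be a component of $[0,\bar q]\setminus B$. Then $\Phi-\Phi_K$ is concave on $[u(b),u(a)]$.*

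**Proof.** Let $I=(\max\{a,y_1\},b)$. If $I$ is empty, then $u(a)=u(b)$ and there is nothing to prove. Otherwise $u=P$ on $I$, and $P(I)=(u(b),u(a))$. On $I$ we also have $r^*\le r_{BM}<\rho$.

*Step 1: $m^*>0$ on $I$.* Since $I$ is open, it suffices to rule out a point $y\in I$ with $y>\hat y$. Given such a point, every $c\in[c_-,0]$ satisfies
$$\Pi_{m^*}(c)=r^*(\hat y)-c\hat y\le r_{BM}(y)-cy<\rho(y)-cy\le\Pi_{LF}(c).$$
The support of $\mu$ is closed and misses $[c_-,0]$, so $K$ vanishes on a neighborhood of that interval. For $v>0$ we have $L(v,m)>0$ for small $m>0$, so every maximizer defining $\Phi_K(v)$ is positive. Since $u>0$ on $[0,\bar q)$, this forces $\hat y=\bar q$, a contradiction.

*Step 2: $K$ is affine near $m^*(I)$.* If $y\in I$ and $c\in[m^*(y+),m^*(y-)]$, then
$$\Pi_{m^*}(c)=r^*(y)-cy<\Pi_{LF}(c).$$
These values of $c$ form an interval that misses the support of $\mu$. On an open interval containing it, $K$ is affine with some slope $\lambda\ge0$.

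*Step 3: concavity.* By Steps 1 and 2, for almost every $y\in I$ the point $m^*(y)$ is a local maximizer of $L(P(y),m)-\lambda m$ in $(0,1]$. At most one $y$ has $P(y)=\inf\phi_\lambda$. Lemma B.1 thus gives $P(y)>\inf\phi_\lambda$ and $m^*(y)=\xi_\lambda(P(y))$ almost everywhere on $I$.

It follows that $P(I)\subseteq(\inf\phi_\lambda,\infty)$. On a dense subset of $P(I)$, the function $\Phi-\Phi_K$ differs from the right side of (5) by a constant. Since $\Phi-\Phi_K$ is continuous, it is concave on the closure of $P(I)$. ∎

**Lemma B.4.** *Let $E$ be closed, with $B\subseteq E\subseteq[0,\bar q]$.*

*(i) $r_{q_E}\ge R$ on $B$.*

*(ii) Let $s\ge0$. If an allocation $q$ takes values in $E$ and satisfies $r_q\le\rho+s$ on $[0,q(0)]$, then*
$$W_T(s)-J(q)\ge W_{TS}-J(q_E).$$

**Proof.** We have $H_E\le U$, with equality on $B$. So $w=u$ almost everywhere on $B$. On each component $(a,b)$ of the complement, $w$ and $u$ are nonincreasing and take values in $[u(b),u(a)]$. They satisfy $\int_a^yw\le\int_a^yu$, with equality at $y=b$. Under these conditions, the majorization inequality of Hardy, Littlewood and Pólya (1929) states that
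$$\int_a^bg(w)\,dy\ge\int_a^bg(u)\,dy\tag{9}$$
for every continuous concave $g$ on $[u(b),u(a)]$.

For (i), take $g=\xi_0$, which is continuous and concave on $[0,\infty)$. For $y\in B$, sum (9) over the components below $y$. By (3), $r_{q_E}(y)\ge r_{BM}(y)\ge R(y)$.

For (ii), first let $s>0$. Let $m$ equal $m_q$ on $[0,q(0))$ and $c_-$ afterwards. This is feasible in (6), because $\rho'\ge c_-$. Since $V\le H_E$ on $E$, (2) and (8) give
$$J(q)\le\int_0^{\bar q}L(w,m)\,dy\le\int_0^{\bar q}\Phi_K(w)\,dy+\kappa.$$
By Lemma B.3, we may apply (9) with $g=\Phi-\Phi_K$ on every component. Hence
$$\widetilde W(s)-J(q)\ge\int_0^{\bar q}[\Phi_K(u)-\Phi_K(w)]\,dy\ge\int_0^{\bar q}[\Phi(u)-\Phi(w)]\,dy=W_{TS}-J(q_E).$$
If $s=0$, apply this inequality with positive caps and let them tend to zero. Lemma B.2 then gives (ii) in both cases. ∎

**Proof of Proposition 1.** Take any mechanism $(q_0,\pi)$ with $0\le t\le s$. Let $A$ be the closure of the range of $q_0$, together with $0$. By (1) and continuity,
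$$\pi+r_{q_0}\ge R\quad\text{and}\quad r_{q_0}\le\rho+s\qquad\text{on }A.$$
Both inequalities are trivial at $0$. The function $r_{q_0}$ is affine on each gap of $A$ and $\rho$ is concave, so the second inequality extends to $[0,q_0(0)]$.

Let $E=A\cup B$, $q^\vee=\max\{q_0,q_E\}$, and $q^\wedge=\min\{q_0,q_E\}$. Both are allocations with values in $E$, and
$$J(q^\vee)+J(q^\wedge)=J(q_0)+J(q_E).$$

The mechanism $(q^\vee,\pi)$ uses no tax. On $A$ we have $\pi+r_{q^\vee}\ge\pi+r_{q_0}\ge R$. On $B$ we have $r_{q^\vee}\ge r_{q_E}\ge R$, by Lemma B.4(i).

The allocation $q^\wedge$ meets the conditions of Lemma B.4(ii), because $q^\wedge\le q_0$. Therefore
$$\begin{aligned}W_S&\ge J(q^\vee)-\beta\pi\\&=[J(q_0)-\beta\pi]+J(q_E)-J(q^\wedge)\\&\ge[J(q_0)-\beta\pi]+W_{TS}-W_T(s).\end{aligned}$$
Taking the supremum over $(q_0,\pi)$ gives $W_S\ge W_N(s)+W_{TS}-W_T(s)$. ∎

## Appendix C. Proofs for Section 3.2

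### C.1 Proof of Proposition 2

**The Market.** Write $\xi=\xi_0$. It is the inverse of $\psi$ on $(0,\psi(1-))$, so it is not concave there. Choose a chord that lies strictly above $\xi$ somewhere between its endpoints. Let $v^\circ$ be the largest minimizer of $\xi$ minus the chord between those endpoints. For all small $\delta>0$,
$$\frac1{2\delta}\int_{v^\circ-\delta}^{v^\circ+\delta}\xi(v)\,dv>\xi(v^\circ).\tag{10}$$

Let $c^\circ=\xi(v^\circ)$. Since $\beta>0$, we have $c^\circ<v^\circ$. Put $d=(v^\circ-c^\circ)/3$ and $p^\circ=c^\circ+2d$. For $m\in[0,1]$, define the loss
$$\ell(v,m)=\Phi(v)-L(v,m)\ge0.$$
It is continuous and vanishes only at $m=\xi(v)$. It is 1-Lipschitz in $v$, since its derivative is $F(\xi(v))-F(m)$. Choose $\gamma\in(0,\beta/2]$ such that
$$\ell(v^\circ,m)\ge\gamma(m-c^\circ-d)\quad\text{for all }m\in[0,1].\tag{11}$$
In particular, $\ell(v^\circ,m)<\gamma d$ implies $m<p^\circ$.

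Fix $\delta<\gamma d/10$ satisfying (10), and let $\bar v=v^\circ+\delta$. Then $p^\circ<v^\circ-\delta$. Choose a distribution $G$ supported in $[v^\circ-\delta,\bar v]$ whose density is smooth and nondecreasing on $(-\infty,\bar v]$. Let $v_G$ be its mean. By (10), if $G$ is close enough to uniform, then
$$p_T:=\int\xi\,dG>\xi(v_G)=:p_N.$$

For $\varepsilon>0$, let $k=0$ and
$$D(p)=1-G(p)+\varepsilon(\bar v-p),\qquad p\in[0,\bar v].$$
This demand is smooth and concave with $D'<0$. It satisfies Assumption 1(i), with $\bar q=1+\varepsilon\bar v$.

By (2), a mechanism $(q,\pi)$ falls short of $W_{TS}$ by
$$\Lambda=\beta\pi+\int_0^{\bar q}\ell\big(P(y),m_q(y)\big)\,dy.$$
Let $\Theta(p)=\int_0^p\Phi(v)\,dv$, which is continuous and strictly increasing. We show that, as $\varepsilon\downarrow0$,
$$\liminf\frac{W_{TS}-W_T}{\varepsilon}\ge\Theta(p_T),\qquad\limsup\frac{W_S-W_N}{\varepsilon}\le\Theta(p_N).\tag{12}$$
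Since $p_T>p_N$, (SUB) then fails for all small $\varepsilon$.

**The Value of Subsidies with Taxes.** It suffices to consider sequences along which the first ratio in (12) is bounded. Choose mechanisms with $t\le0$ and $\Lambda\le W_{TS}-W_T+\varepsilon^2$. Then
$$\int\ell\big(v,m_q(D(v))\big)\,dG(v)\le\Lambda\to0,$$
so $m_q\circ D\to\xi$ in $G$-measure. Type $0$ receives no subsidy, which gives
$$(1+\varepsilon\bar v)P(q(0))\ge R(q(0))\ge r_q(q(0))\ge\int m_q(D(v))\,dG(v)\to p_T.$$
Units beyond $q(0)$ are never supplied, so $\Lambda\ge\varepsilon\,\Theta(P(q(0)))$. The first inequality in (12) follows.

**The Value of Subsidies without Taxes.** For $p\in[0,1]$ with $p\le p^\circ$, permitting only the price $p$ is a no-transfer mechanism. Hence
$$W_{TS}-W_N\le\int_0^{D(p)}\ell(P(y),p)\,dy+\varepsilon\,\Theta(p).\tag{13}$$
This applies to $p_N$, because $\ell(v^\circ,p_N)\le\delta<\gamma d$.

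Choose a mechanism with $t\ge0$ and $\Lambda\le W_{TS}-W_S+\varepsilon^2$. Since $W_S\ge W_N$, for small $\varepsilon$ we have
$$\Lambda\le\int\ell(v,p_N)\,dG+O(\varepsilon)\le3\delta.\tag{14}$$
Define
$$z=\sup\big(\{0\}\cup\{q(c):q(c)\le D(p^\circ)\}\big),\qquad x=\inf\big(\{\bar q\}\cup\{q(c):q(c)>D(p^\circ)\}\big).$$
Then $z\le D(p^\circ)\le x$ and $x>1$. By (1) and continuity, $\pi+r_q\ge R$ at both $z$ and $x$.

In particular, $\pi+r_q(z)\ge p^\circ z$. By (11),
$$\tfrac\beta2\pi+\int_0^z\ell(v^\circ,m_q)\,dy\ge\gamma\big[\pi+r_q(z)-(c^\circ+d)z\big]\ge\gamma d\,z.$$
We have $|P-v^\circ|\le\delta$ on $[0,1]$, and $\bar q-1=O(\varepsilon)$. So $\int_0^z|P-v^\circ|\le2\delta z$ for small $\varepsilon$, and
$$\Lambda\ge\tfrac\beta2\pi+(\gamma d-2\delta)z+\int_z^x\ell(P,m_q)\,dy.\tag{15}$$

Since $\gamma d>10\delta$, (14) and (15) imply $z<1/2$. No type produces an output in $(z,x)$, so $m_q$ equals a constant $p$ there. This interval contains $[1/2,1]$. Using (14) and (15) again gives $\ell(v^\circ,p)\le7\delta$. Therefore $p<p^\circ$, and $\ell(P,p)\le8\delta$ on $[0,z]$. Inequality (15) now yields
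$$\Lambda\ge\tfrac\beta2\pi+(\gamma d-10\delta)z+\int_0^x\ell(P,p)\,dy.\tag{16}$$

Next, $xP(x)\le\pi+r_q(x)\le\pi+z+px$, so $P(x)-p\le\pi+z$. Both prices lie in $[0,p^\circ]$, where demand has slope $-\varepsilon$. Thus
$$D(p)-x\le\varepsilon(\pi+z).$$
The loss $\ell$ is bounded on $[0,\bar v]\times[0,1]$. For small $\varepsilon$, the first two terms on the right of (16) therefore cover any part of the integral between $x$ and $D(p)$:
$$\Lambda\ge\int_0^{D(p)}\ell(P,p)\,dy\ge\int\ell(v,p)\,dG.\tag{17}$$

Combining (13) and (17) gives $W_S-W_N\le\varepsilon\,\Theta(p)+\varepsilon^2$. Since $L$ is affine in $v$, (14) and (17) also give
$$0\le\ell(v_G,p)=\int\big[\ell(v,p)-\ell(v,p_N)\big]\,dG\le O(\varepsilon).$$
Hence $p\to p_N$, which proves the second inequality in (12). ∎

### C.2 Proof of Corollary 1

Log-concavity makes $1/f$ convex. So (iii) implies (i) by Proposition 1, (i) trivially implies (ii), and (ii) implies (iii) by Proposition 2. Section 3.1 showed that a nonincreasing log-concave density satisfies (iii).

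Suppose $f(0)>0$ and $f$ is not nonincreasing. By log-concavity, $f$ strictly increases near zero, so $F(c)/(cf(c))<1$ for small $c$. This ratio tends to $1$ as $c\downarrow0$. But $F/f$ vanishes at zero, so its convexity would make the ratio nondecreasing. Hence (iii) fails. ∎

### C.3 Proof of Proposition 3

Let $c=(1-\eta)/2\ge2/5$. Let $(q_L,r_L)$ and $(q_H,r_H)$ be the outputs and total receipts of the low-cost and high-cost types. Incentive compatibility and participation give $r_L\ge r_H\ge cq_H$. With $V(q)=q-q^3/3$, welfare satisfies
$$W\le\tfrac13-\tfrac12\big[V(1)-V(q_L)\big]+\tfrac12\big[V(q_H)-2r_H\big].\tag{18}$$

*Both instruments.* The last bracket is at most $\eta q_H-q_H^3/3\le\frac23\eta^{3/2}$. The mechanism with $q_L=1$, $q_H=\sqrt\eta$ and $r_L=r_H=cq_H$ is feasible and attains the resulting bound.

*No taxes.* Here $r_H\ge\max\{q_H-q_H^3,\ \frac25q_H\}$. The first term gives $2r_H\ge V(q_H)$ when $q_H^2\le3/5$, and the second gives it otherwise. So $W_S\le1/3$. A price cap of zero attains $1/3$ without transfers.

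*No subsidies.* Here $cq_H\le r_L\le q_L(1-q_L^2)\le2(1-q_L)$. Therefore
$$V(1)-V(q_L)=\tfrac13(1-q_L)^2(2+q_L)\ge\tfrac16c^2q_H^2.$$
By (18),
$$W_T-\tfrac13\le\tfrac12\max_q\Big(\eta q-\tfrac16c^2q^2\Big)=\frac{3\eta^2}{4c^2}\le5\eta^2.\qquad∎$$
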